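# ALMOST EVERYWHERE ORACLE ESTIMATION IN ADDITIVE INTERACTION MODELS WITH A GENERAL DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

We study regression functions that are sums of functions of at most $p$ explanatory variables; $p=2$ is the additive model with second-order interactions. The design has an unknown Lebesgue density, and the variance function is bounded and measurable. The components of interest have known Hölder smoothness $s$, and the others have known smoothness $t>ps/(2s+p)$, with Hölder norms growing at most exponentially. For every design density, and at almost every design point, we estimate the regression function and the mixed derivative of an interaction of order $p$ with a normal limit and the oracle variance. The same holds for almost every interaction contrast whose box lies under an open set on which the density is almost everywhere positive. For the normalized interaction function it holds under a local lower bound on the density. If the variance function has a known positive lower bound, the limiting variance is at most that of marginal integration and that of one-step backfitting. The limits are for a fixed design and are not uniform over densities.

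## 1. INTRODUCTION

With more than a few explanatory variables, the regression model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad X=(X_1,\dots,X_d),\tag{1}$$

can be estimated accurately only if $m$ has some structure. A structure suited to production and demand analysis, where inputs act on each other in pairs, is

$$m(x)=c_0+\sum_{\alpha}f_\alpha(x_\alpha)+\sum_{\alpha<\beta}f_{\alpha\beta}(x_\alpha,x_\beta).\tag{2}$$

Sperlich, Tjøstheim, and Yang (2002), henceforth STY, developed the pointwise limit theory for this model. Let $\varphi$ be the density of $X$, write $x=(a,z)$ with $a=(x_1,x_2)$, and let $\varphi_{\underline{12}}$ be the density of $(X_3,\dots,X_d)$. Put

$$v_{\rm MI}=\int\frac{\sigma^2(a,z)\varphi_{\underline{12}}^2(z)}{\varphi(a,z)}dz,\qquad v_{\rm BF}=\frac{\int\sigma^2(a,z)\varphi(a,z)dz}{\{\int\varphi(a,z)dz\}^2},\qquad v_*=\Big\{\int\frac{\varphi(a,z)}{\sigma^2(a,z)}dz\Big\}^{-1}.\tag{3}$$

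Theorem 2 of STY shows that marginal integration estimates $f_{12}(a)$, up to an additive constant, at the rate $n^{-1/3}$, with a normal limit and variance factor $v_{\rm MI}$. Their Theorems 3 and 4 treat $m$ and the mixed derivative of $f_{12}$. Their Theorem 5 replaces $v_{\rm MI}$ by $v_{\rm BF}$ through one backfitting step. By the Cauchy–Schwarz inequality, $v_*$ is at most either of these.

These results require a Lipschitz density that is bounded away from zero on a compact support. The integration step in effect needs this support to be a product set. The components must also have more than $2(d-1)/5$ derivatives. Budget constraints and strong dependence among inputs violate the design conditions. For example, with a trivariate normal design and constant $\sigma$, $v_{\rm MI}$ is infinite once the squared multiple correlation of $X_3$ with $(X_1,X_2)$ exceeds $1/2$.

Other work also restricts the design. For purely additive models, oracle estimators were obtained by Linton (1997), Fan, Härdle, and Mammen (1998), Mammen, Linton, and Nielsen (1999), Horowitz, Klemelä, and Mammen (2006), and Hiabu, Mammen, and Meyer (2022). They assume bounds or continuity for the joint density or for its one- and two-dimensional marginals. Hengartner and Sperlich (2005) removed the need for smoothness that grows with $d$ from the components in marginal integration. The rates of Stone (1994) and Huang (1998) for interaction models, and the recent additive rates of Ferrere, Gamboa, and Loubes (2026), assume a density bounded above and below. Cho and Liu (2026) give pointwise limits for smoothing spline interactions on a product domain.

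The most general oracle theory known to us is that of Wahl (2014), for integrated squared error. It needs a positive angle between the component spaces and, for the oracle constant, a Hilbert–Schmidt condition. Neither follows from the existence of a density.

This paper shows that the existence of a density is enough for local estimands. Suppose that $\sigma$ is bounded and that the components satisfy the Hölder and growth condition (A2) below.

- For **every** design density, the regression function and the mixed derivative of the interaction can be estimated with the oracle variance at almost every design point (Theorems 3 and 4). The density may be unbounded or discontinuous, and its support may be unbounded, disconnected, or nowhere dense.
- Interaction contrasts have the same property at almost every box lying under an open set on which $\varphi>0$ almost everywhere (Theorem 2). For a density that is positive exactly on an open convex set, almost every contrast is therefore either unidentified or estimable with the oracle variance.
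- The normalized interaction of STY has the property under a local lower bound on $\varphi$ (Theorem 1).

In the setting of Theorem 2 of STY, the nuisance components need only a Hölder exponent above $2/3$, whatever $d$ is. The variance factor is $v_*$ if a positive lower bound for $\sigma$ is known. The general smoothness condition $t>ps/(2s+p)$ is that of Wahl (2014, Cor. 4), and we do not claim that it is necessary. Since we need a joint density, our conditions do not contain those of backfitting theory, which concern only marginals. We do not treat lower-order components or the integrated test statistics of STY.

The estimator is of the minimax linear type of Donoho (1994) and Armstrong and Kolesár (2018). Closest in spirit are Hirshberg and Wager (2021), who obtain efficiency for a fixed functional over a Donsker class, given that a square integrable representer exists. Here the functional changes with $n$, the class need not be Donsker, and a representer with the oracle norm has to be constructed. Optimal weighting under heteroskedasticity goes back, for additive models, to Fan et al. (1998).

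The construction combines the anchored decomposition (see Kuo, Sloan, Wasilkowski, and Woźniakowski, 2010) with the strong density theorem. It recovers a value of $m$ from values at random points, as in the self-correction of Blum, Luby, and Rubinfeld (1993). Sampling error is then removed in several rounds on fresh subsamples. That device is adapted from the golfing scheme of Gross (2011) and is related to the corrections of Robins, Li, Tchetgen, and van der Vaart (2008).

Section 2 records three identities for the model. Section 3 gives the estimator and its limit theory. Efficiency is discussed in Section 4 and pointwise testing in Section 5. The proofs are in the Appendix.

## 2. SOME IDENTITIES FOR THE MODEL

We allow any order $1\le p<d$ and consider

$$m(x)=\sum_{A\subset\{1,\dots,d\},\ |A|\le p}f_A(x_A).\tag{4}$$

Model (2) is the case $p=2$. The complement of $A$ is denoted by $\underline A$. The letter $T$ always denotes a set of exactly $p$ indices. We write $x=(x_T,z)$ with $z=x_{\underline T}$, and $\varphi_T(c)=\int\varphi(c,z)dz$. A *box* is a product of compact intervals of positive length. For $x,y\in\mathbb R^p$ define

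$$\Delta_Tm(x,y)=\sum_{A\subset T}(-1)^{p-|A|}m(x_A,y_{T\setminus A},z).\tag{5}$$

**LEMMA 1.** *Let $m$ be of the form (4).*

1. *The sum (5) depends only on $f_T$, and not on $z$. Hence, for all $z$ and $\zeta$,*
$$m(x,z)=m(x,\zeta)+\sum_{A\subsetneq T}(-1)^{p-|A|}\{m(x_A,y_{T\setminus A},\zeta)-m(x_A,y_{T\setminus A},z)\}.\tag{6}$$

2. *Let $y_j=x_j^0,x_j^1,\dots,x_j^N=x_j$ for $1\le j\le p$, and put $x^i=(x_1^{i_1},\dots,x_p^{i_p})$. Then*
$$\Delta_Tm(x,y)=\sum_{i\in\{1,\dots,N\}^p}\Delta_Tm\big(x^i,x^{i-(1,\dots,1)}\big).\tag{7}$$

3. *There are integers $b_A$, depending only on $d$, $p$, and $|A|$, with $b_A=1$ for $|A|=p$, such that for all $x,y\in\mathbb R^d$,*
$$m(x)=\sum_{|A|\le p}b_A\,m(x_A,y_{\underline A}).\tag{8}$$

The interaction of interest is $f=f_{T_0}$, where $T_0=\{1,\dots,p\}$, and we write $\Delta=\Delta_{T_0}$. The *contrast* $\Delta m(a,a')$ and the derivative $\partial_1\cdots\partial_pf$ do not depend on the representation chosen in (4). Given a product probability measure $Q=Q_1\otimes\dots\otimes Q_p$, the *normalized interaction* is

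$$f^Q(x)=\int\Delta m(x,y)\,Q(dy).\tag{9}$$

It integrates to zero against each $Q_j$. If $p=2$ and $Q_j$ is the law of $X_j$, it is the function $f_{12}$ of STY.

## 3. ESTIMATION UNDER A GENERAL DESIGN DENSITY

### 3.1. The Estimator

We use the following assumptions.

**(A1)** The observations are i.i.d. from (1). The vector $X$ has a Lebesgue density $\varphi$. The error $\varepsilon$ is independent of $X$, with mean zero and variance one. The function $\sigma$ is bounded and measurable.

**(A2)** Numbers $s\ge t>ps/(2s+p)$ are given, and $m\in M\mathcal B$ for some unknown $M$. Here $\mathcal B$ consists of the functions (4) such that, on $[-R,R]^{|A|}$ for each $R\ge1$, every $f_A$ has $C^t$ norm at most $e^R$ and every component of interest has $C^s$ norm at most $e^R$.

**(A3)** The kernels $K$ and $K^\star$ are bounded and vanish outside $[-1,1]$. The kernel $K$ is even with $\int K=1$, and $K^\star$ is odd with $\int uK^\star(u)du=1$. The bandwidth satisfies $nh^{2s+p}=O(1)$, and $nh^p\ge n^\eta$ for some $\eta>0$ and all large $n$.

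The $C^s$ norm bounds the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them. With a vector argument, $K$ and $K^\star$ denote product kernels. Their norms $\|\cdot\|_2$ are taken in dimension $p$.

We estimate four kernel-smoothed functionals $\theta_h(m)$. Each comes with a list of *windows* $e=(T,c,K_e)$, where $c\in\mathbb R^p$ is the center and $K_e$ is a kernel.

**Case 1 (normalized interaction).** $\theta_h(m)=\int K(u)f^Q(a+hu)du$. The only window is $(T_0,a,K)$.

**Case 2 (contrast).** $\theta_h(m)=\iint K(u)K(u')\Delta m(a+hu,a'+hu')du\,du'$, where $a_j\ne a'_j$ for all $j$. The windows are $(T_0,c_A,(-1)^{p-|A|}K)$ for $A\subset T_0$, with $c_A=(a_A,a'_{T_0\setminus A})$.

**Case 3 (regression function).** $\theta_h(m)=\int K(u)m(x+hu)du$. The windows are $(T,x_T,K)$ for all $T$.

**Case 4 (mixed derivative).** $\theta_h(m)=\int K^\star(u)f(a+hu)du$. The only window is $(T_0,a,K^\star)$.

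In Case 3 all components are of interest. In the other cases only $f$ is.

Fix $\tau>0$. For a window with $0<\varphi_T(c)<\infty$, put

$$\omega_e(z)=\frac1{\max\{\sigma^2(c,z),\tau\}},\qquad S_e=\int\omega_e(z)\varphi(c,z)dz,$$

$$v_T(c)=S_e^{-2}\int\omega_e^2(z)\sigma^2(c,z)\varphi(c,z)dz.\tag{10}$$

If $\sigma^2\ge\tau$, then $v_T(c)=1/S_e$, which is the factor $v_*$ in (3).

To estimate $\omega_e$, set aside a pilot sample of size $\lceil n/\log n\rceil$, where $n$ is the number of remaining observations. Partition $\mathbb R^{d-p}$ into cubes of side $1/\log n$. Let $\hat\sigma_e^2(z)$ be the empirical variance of the pilot responses for which $|X_T-c|_\infty\le h$ and $X_{\underline T}$ lies in the same cube as $z$. It is zero if there are none. Put $\hat\omega_e=1/\max(\hat\sigma_e^2,\tau)$ and, with $0/0=0$,

$$\hat S_e=\frac1{n(2h)^p}\sum_{i=1}^n1\{|X_{iT}-c|_\infty\le h\}\hat\omega_e(X_{i\underline T}),\qquad w_i^0=\frac1{nh^p}\sum_eK_e\Big(\frac{X_{iT}-c}h\Big)\frac{\hat\omega_e(X_{i\underline T})}{\hat S_e}.$$

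Each window contributes the weights that an oracle would use after subtracting the other components from $Y_i$. We adjust these weights so that the other components cancel. Let $\hat w$ minimize the strictly convex function

$$J(w)=\sum_{i=1}^n(w_i-w_i^0)^2+\sup_{g\in\mathcal B}\Big|\sum_{i=1}^nw_ig(X_i)-\theta_h(g)\Big|^2,\tag{11}$$

and set $\hat\theta=\sum_i\hat w_iY_i$. No knowledge of $\varphi$, its support, or $M$ is used.

Define

$$\phi_n(x)=h^{-p}\sum_eK_e\Big(\frac{x_T-c}h\Big)\frac{\omega_e(x_{\underline T})}{S_e},\qquad V=\sum_e\|K_e\|_2^2\,v_T(c).$$

We say that $\hat\theta$ has the **oracle property** if, for every $M$ and every sequence $m=m_n\in M\mathcal B$,

$$\sqrt{nh^p}\{\hat\theta-\theta_h(m)\}=\sqrt{\frac{h^p}n}\sum_{i=1}^n\phi_n(X_i)\sigma(X_i)\varepsilon_i+o_p(1)\xrightarrow{\mathcal L}N(0,V).\tag{12}$$

### 3.2. Estimation of Interactions

The function $f^Q$ involves $f$ on the whole support of $Q$, so some design mass is needed above that set.

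**(A4)** Each $Q_j$ has a bounded density, and $Q$ is carried by a box $I$. Every point of $I$ has a neighborhood $I'$ relative to $I$ such that $\varphi$ is bounded away from zero on $I'\times Z$ for some box $Z\subset\mathbb R^{d-p}$.

The condition on $\varphi$ holds if $\varphi$ is bounded away from zero on a box that projects onto $I$. It also holds if $\varphi$ is lower semicontinuous and $\varphi_{T_0}>0$ on $I$.

**THEOREM 1.** *Under (A1)–(A4), in Case 1, $\hat\theta$ has the oracle property for almost every $a\in I$, with $V=\|K\|_2^2v_{T_0}(a)$. If $s\ge1$ and each $Q_j$ is the law of $X_j$, this remains true when the empirical marginals are used for $Q_j$ in (11).*

Take $p=s=2$, $t>2/3$, and $h=h_0n^{-1/6}$. Let $m$ be fixed and $f$ twice continuously differentiable, and put $\mu_2=\int u^2K(u)du$. A Taylor expansion of $\theta_h$ gives

$$\sqrt{nh^2}\Big\{\hat\theta-f^Q(a)-h^2\frac{\mu_2}2(\partial_1^2+\partial_2^2)f^Q(a)\Big\}\xrightarrow{\mathcal L}N\{0,\|K\|_2^2v_{T_0}(a)\}.$$

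The rate and the bias are those of Theorem 2 of STY.

Contrasts need no lower bound on the density.

**THEOREM 2.** *Assume (A1)–(A3). Let $\varphi>0$ almost everywhere on an open set $\Omega$, and let $\Omega_0$ be the projection of $\Omega$ on the first $p$ coordinates. In Case 2, for almost every $(a,a')$ such that the box with opposite vertices $a,a'$ lies in $\Omega_0$, the estimator $\hat\theta$ has the oracle property, with*
$$V=\|K\|_2^2\sum_{A\subset T_0}v_{T_0}(c_A).$$

**COROLLARY 1.** *Suppose in addition that $\Omega$ is convex and that $\varphi=0$ outside $\Omega$. Then for almost every $(a,a')\in\mathbb R^{2p}$, either $\hat\theta$ has the oracle property or $\Delta m(a,a')$ is not determined by the law of $(X,Y)$.*

### 3.3. Estimation of the Regression Function and of Derivatives

The next two results hold for every design density.

**THEOREM 3.** *Under (A1)–(A3), in Case 3, $\hat\theta$ has the oracle property for almost every $x$ with $\varphi(x)>0$, with*
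$$V=\|K\|_2^2\sum_{|T|=p}v_T(x_T).$$

**THEOREM 4.** *Under (A1)–(A3), in Case 4, $\hat\theta$ has the oracle property for almost every $a$ with $\varphi_{T_0}(a)>0$, with $V=\|K^\star\|_2^2v_{T_0}(a)$.*

For a fixed, twice continuously differentiable $m$, the bias in Theorem 3 is $\frac12h^2\mu_2\sum_j\partial_j^2m(x)+o(h^2)$. Unlike the bias in Theorem 3 of STY, it includes the curvature of the main effects, because we use a single bandwidth.

In Theorem 4 take $p=2$, $s=4$, $t>4/5$, and $h=h_0n^{-1/10}$. Let $m$ be fixed and $f$ four times continuously differentiable. With $\mu_3^\star=\int u^3K^\star(u)du$,

$$\sqrt{nh^6}\Big[h^{-2}\hat\theta-f^{(1,1)}(a)-h^2\frac{\mu_3^\star}6\{f^{(3,1)}(a)+f^{(1,3)}(a)\}\Big]\xrightarrow{\mathcal L}N\{0,\|K^\star\|_2^2v_{T_0}(a)\}.$$

This is the rate of Theorem 4 of STY. The terms of their bias that involve derivatives of $\varphi$ are absent.

**Remark 1.** The exceptional null sets do not depend on $m$, the kernels, or the bandwidth. If the design is carried by a box on which $\sigma$ is continuous and $\varphi$ is continuous and positive, the proofs apply at every interior point.

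**Remark 2.** Theorems 1, 2, and 4 also apply when some covariates outside $T_0$ take finitely many integer values and the others have a conditional density. Add an independent uniform variable on $[0,1/2]$ to each discrete covariate, and extend $m$ smoothly so that it is constant on these intervals. The new design has a density with disconnected support.

**Remark 3.** For contrasts and derivatives, densities for all proper marginals would not be enough. If $\sum_jX_j=1$, the function $(\sum_jx_j-1)^2$ has the form (2) and vanishes on the design, yet its interaction is $2x_1x_2$.

## 4. EFFICIENCY AND A ONE-STEP FORM OF THE ESTIMATOR

The Cauchy–Schwarz inequality and $\omega_e\sigma^2\le1$ give

$$\Big\{\int\frac{\varphi(c,z)}{\sigma^2(c,z)}dz\Big\}^{-1}\le v_T(c)\le\frac1{S_e}.\tag{13}$$

The two bounds coincide if $\sigma^2\ge\tau$. In general the upper bound decreases to the lower one as $\tau\downarrow0$. A standard two-point argument shows that the variance is then the best possible under normal errors.

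**PROPOSITION 1.** *In the setting of any of Theorems 1–4, and outside the same null set, let $\varepsilon$ be normal, $\sigma^2\ge\tau$, and $h=h_0n^{-1/(2s+p)}$. Suppose that an estimator $\tilde\theta$, which may use $\varphi$ and $\sigma$, satisfies*
$$\sqrt{nh^p}\{\tilde\theta-\theta_h(m_n)\}\xrightarrow{\mathcal L}N(0,\tilde V)$$
*for every sequence $m_n\in\mathcal B$. Then $\tilde V\ge V$.*

The proofs of Theorems 1–4 use only the local Hölder bounds on $\mathcal B$. One may therefore replace $\mathcal B$, in (A2), (11), and (12), by the unit ball of any reproducing kernel Hilbert space $\mathcal H$ of functions (4), provided that this ball lies in a multiple of $\mathcal B$.

In that case (11) is a linear system. Let $\Gamma$ be the Gram matrix, and let $b$ be the vector obtained by applying $\theta_h$ to the kernel sections at the $X_i$. Then $\hat w=(\mathrm{Id}+\Gamma)^{-1}(w^0+b)$, so that

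$$\hat\theta=\theta_h(\hat m)+\sum_iw_i^0\{Y_i-\hat m(X_i)\},\qquad \hat m=\arg\min_{g\in\mathcal H}\Big[\sum_i\{Y_i-g(X_i)\}^2+\|g\|_{\mathcal H}^2\Big].$$

This is one backfitting step from an undersmoothed ridge fit. For identities of this type see Bruns-Smith, Dukes, Feller, and Ogburn (2023).

## 5. TESTING FOR INTERACTION AT A POINT

Under $H_0:f\equiv0$ we have $\theta_h(m)=0$ in Cases 1, 2, and 4, so no bias has to be estimated. Put $\hat V=\sum_e\|K_e\|_2^2/\hat S_e$. The following is immediate from (12), (13), and Lemma A5.

**COROLLARY 2.** *Under the conditions of Theorem 1, 2, or 4, and at the points covered by that theorem, reject $H_0$ when $\sqrt{nh^p}|\hat\theta|/\hat V^{1/2}$ exceeds the standard normal $1-\alpha/2$ quantile. The asymptotic level is at most $\alpha$. If $\sigma^2\ge\tau$ and $\sqrt{nh^p}\theta_h(m_n)\to\lambda$ for $m_n\in M\mathcal B$, then*
$$\sqrt{nh^p}\,\hat\theta/\hat V^{1/2}\xrightarrow{\mathcal L}N(\lambda/\sqrt V,1).$$

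## APPENDIX

**Proof of Lemma 1.**

1. A component other than $f_T$ omits some variable $j\in T$. Its contributions to (5) cancel in pairs that differ only in coordinate $j$. Equating (5) at $z$ and at $\zeta$ gives (6).

2. The operator $\Delta_T$ is a product of $p$ one-dimensional differences, and each of them telescopes.

3. By Möbius inversion, $m(x)=\sum_B\sum_{A\subset B}(-1)^{|B\setminus A|}m(x_A,y_{\underline A})$. The inner sum vanishes for $|B|>p$, by the cancellation in part 1. Collecting the remaining terms gives (8). ∎

**Preliminaries for Theorems 1–4.** The main task is to show that $J(\hat w)=o_p\{(nh^p)^{-1}\}$. Since $\hat w$ is the minimizer, it suffices to exhibit good weights, and these may depend on $\varphi$. Lemmas A1–A4 turn a suitable weight function into sample weights. Lemma A5 handles the pilot, and Lemma A6 constructs the weight function.

We fix Borel versions of $\varphi$ and $\sigma$. Constants $C$ do not depend on $n$, on $g\in\mathcal B$, or on the index $k$ introduced below. Constants $C_k$ may depend on $k$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, which is written $|\cdot|$.

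A point $x$ is a *strong density point* of a set $B$ if $|\Pi\setminus B|/|\Pi|\to0$ as the diameter of the box $\Pi\ni x$ tends to zero. We use Saks's strong density theorem (see Jessen, Marcinkiewicz, and Zygmund, 1935): *almost every point of a measurable subset of a Euclidean space is a strong density point of that set.*

**LEMMA A1.** *Let $U$ be uniform on a fixed cube, and let $\mathcal P$ be the polynomials of degree less than a fixed number, with the supremum norm on the cube. There are $\epsilon_0,C>0$ with the following property. For every event $\mathcal E$ with $\Pr(\mathcal E^c)\le\epsilon_0$ and every linear functional $\Lambda$ on $\mathcal P$, there is a unique $\pi\in\mathcal P$ such that*
$$E\{\pi(U)P(U)1_{\mathcal E}\}=\Lambda(P)\quad\text{for all }P\in\mathcal P.$$
*It satisfies $\|\pi\|\le C\|\Lambda\|$.*

**Proof.** In a basis that is orthonormal for the law of $U$, the matrix of this linear system differs from the identity by $O\{\Pr(\mathcal E^c)\}$. ∎

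By (A2) we can choose $\gamma\in(0,1)$ with $(1-\gamma)t/p>s/(2s+p)$. Put $\delta=n^{-(1-\gamma)/p}$, and fix an integer $L>1/\gamma$. By (A3),

$$\delta^t=o\{(nh^p)^{-1/2}\},\qquad h^s=O\{(nh^p)^{-1/2}\}.\tag{A.1}$$

Let $\epsilon_0$ be the constant of Lemma A1 for $[0,1]^d$ and degree less than $t$. For a Borel set $B$ and an integer $k\ge1$, let $B^{(k)}$ consist of those $x\in B$ for which some sign vector $\iota\in\{-1,1\}^d$ has the following property. Every box $\Pi$ with opposite vertices $x$ and $(x_j+\iota_j\rho_j)_{j\le d}$, where $0<\rho_j\le1/k$, satisfies

$$|\Pi\setminus B|\le2^{-d}\epsilon_0|\Pi|.\tag{A.2}$$

For each $\iota$ this condition defines a closed set of points $x$, so $B^{(k)}$ is Borel. It increases with $B$ and with $k$. Define

$$G_{k,0}=\{x:|x|_\infty\le k,\ \varphi(x)\ge1/k\},\qquad G_{k,l+1}=G_{k,l}^{(k)},\qquad G_k=G_{k,L}.$$

**LEMMA A2.** *The sets $G_k$ increase with $k$. Almost every $x$ with $\varphi(x)>0$ belongs to $G_k$, and is a strong density point of it, for all large $k$. A box on which $\varphi$ is bounded away from zero lies in $G_k$ for all large $k$.*

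**Proof.** Monotonicity follows by induction on $l$. We show by induction that $\bigcup_kG_{k,l}$ contains almost all of $\{\varphi>0\}$. This is clear for $l=0$. If it holds for $l$, then almost every such $x$ belongs to some $G_{k_0,l}$ and is a strong density point of it. For large $k$ we then have $x\in G_{k_0,l}^{(k)}\subset G_{k,l+1}$. One more application of the density theorem gives the second claim.

Finally, a box $\Pi$ with all sides at least $2/k$ satisfies $\Pi^{(k)}=\Pi$, as is seen by letting $\iota$ point toward its center. This gives the last claim. ∎

The next lemma replaces evaluation at a point by an integral whose kernel has size $\delta^{-p}$, where ordinary smoothing would give $\delta^{-d}$.

**LEMMA A3.** *Let $l<L$ and $\delta\le1/k$. There are functions $H_x$, $x\in G_{k,l+1}$, jointly measurable and vanishing outside $G_{k,l}$, such that*
$$\|H_x\|_1\le C,\qquad\|H_x\|_\infty\le C_k\delta^{-p},\qquad\sup_{g\in\mathcal B}\Big|\int H_xg-g(x)\Big|\le C_k\delta^t.$$

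**Proof.** Take the first sign vector $\iota$, in a fixed order, for which (A.2) holds at $x$ with $B=G_{k,l}$. Let $U,U'$ be independent and uniform on $[0,1]^d$. Put
$$\tilde x_j=x_j+\delta\iota_jU_j,\qquad y_j=x_j+\iota_jU'_j/k,\qquad\xi_A=(\tilde x_A,y_{\underline A}),\quad|A|\le p.$$
Each $\xi_A$ is uniform on a box covered by (A.2), and its density is at most $k^d\delta^{-p}$. Hence the event $\mathcal E$ that all $\xi_A$ lie in $G_{k,l}$ has $\Pr(\mathcal E^c)\le\epsilon_0$.

Let $\pi$ be given by Lemma A1 with $\Lambda(P)=P(0)$. Let $H_x$ be the density of the signed measure
$$B\mapsto E\Big\{\pi(U)1_{\mathcal E}\sum_Ab_A1_B(\xi_A)\Big\}.$$
Integrating out the coordinates not used by each $\xi_A$ gives a jointly measurable version with the stated support and norms.

By (8), $\int H_xg=E\{\pi(U)1_{\mathcal E}g(\tilde x)\}$. By Taylor's theorem, $g(\tilde x)$ differs by at most $C_k\delta^t$ from a polynomial $P(U)$ of degree less than $t$ with $P(0)=g(x)$. The last bound follows. ∎

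**LEMMA A4.** *Fix $k$. Let $\psi_n$ be nonrandom functions vanishing outside $G_k$, with $\|\psi_n\|_1=O(1)$ and $\|\psi_n\|_2^2=O(h^{-p})$. There are weights $w_i$, functions of $X_1,\dots,X_n$, such that*
$$\sum_i\Big\{w_i-\frac{\psi_n(X_i)}{n\varphi(X_i)}\Big\}^2+\sup_{g\in\mathcal B}\Big|\sum_iw_ig(X_i)-\int\psi_ng\Big|^2=o_p\{(nh^p)^{-1}\}.$$

**Proof.** Split the indices into blocks $\mathcal N_0,\dots,\mathcal N_{L-1}$ of sizes $n_l$, with $n_l=\lceil n/\log n\rceil$ for $l\ge1$. Then $n_0/n\to1$. Start with $\psi^{[0]}=\psi_n$, and for $l=0,\dots,L-1$ define

$$w_i=\frac{\psi^{[l]}(X_i)}{n_l\varphi(X_i)}\quad(i\in\mathcal N_l),\qquad \nu_l(B)=\int_B\psi^{[l]}-\sum_{i\in\mathcal N_l}w_i1_B(X_i),\qquad\psi^{[l+1]}=\int H_x\,\nu_l(dx).$$

By induction $\psi^{[l]}$ and $\nu_l$ are carried by $G_{k,L-l}$, and $H_x$ is the kernel of Lemma A3 for that set.

The total variation of $\nu_l$ satisfies $E\|\nu_l\|\le2E\|\psi^{[l]}\|_1$, and $\|\psi^{[l+1]}\|_1\le C\|\nu_l\|$. Since $L$ is fixed, $E\|\nu_l\|=O(1)$ for all $l$.

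Given the earlier blocks, $\psi^{[l+1]}$ is an average of $n_l$ centered i.i.d. elements of $L^2$. Using $\varphi\ge1/k$ and $\|H_x\|_2^2\le C_k\delta^{-p}=C_kn^{1-\gamma}$, we obtain

$$E\|\psi^{[l+1]}\|_2^2\le\frac1{n_l}E\int\frac{\psi^{[l]}(x)^2}{\varphi(x)}\|H_x\|_2^2\,dx\le C_kn^{-\gamma}(\log n)\,E\|\psi^{[l]}\|_2^2.$$

Consequently

$$E\|\psi^{[l]}\|_2^2=O\{(n^{-\gamma}\log n)^lh^{-p}\}.\tag{A.3}$$

The definitions give the telescoping identity

$$\int\psi_ng-\sum_iw_ig(X_i)=\sum_{l=0}^{L-1}\int\Big\{g(x)-\int H_xg\Big\}\nu_l(dx)+\int\psi^{[L]}g.$$

Uniformly in $g\in\mathcal B$, its absolute value is at most $C_k\delta^t\sum_l\|\nu_l\|+C_k\|\psi^{[L]}\|_2$. This is $o_p\{(nh^p)^{-1/2}\}$ by (A.1), (A.3), and $\gamma L>1$.

It remains to bound the first sum in the lemma. For $l\ge1$, (A.3) gives
$$E\sum_{i\in\mathcal N_l}w_i^2\le\frac k{n_l}E\|\psi^{[l]}\|_2^2=o\{(nh^p)^{-1}\}.$$
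The squares of $\psi_n(X_i)/\{n\varphi(X_i)\}$ have total expectation $O\{(nh^p)^{-1}\}$, and the indices outside $\mathcal N_0$ contribute a vanishing fraction of it. On $\mathcal N_0$, the two sets of weights differ by the factor $n/n_0\to1$. ∎

Call $c\in\mathbb R^p$ *regular* for $T$ if $\varphi_T(c)<\infty$ and the following two conditions hold.

**(R1)** For $F=\varphi$, $F=\sigma^2\varphi$, and $F=\varphi/\max(\sigma^2,\tau)$,
$$\int_{[-1,1]^p}\int|F(c+hu,z)-F(c,z)|\,dz\,du\to0\quad\text{as }h\to0.$$

**(R2)** For almost every $z$ with $\varphi(c,z)>0$, the point $c$ is a strong density point of the section $\{u:(u,z)\in G_k\}$ for all large $k$.

Almost every $c$ is regular. For (R1), apply Lebesgue's differentiation theorem to $c\mapsto\|F(c,\cdot)-F_0\|_1$ for each $F_0$ in a countable dense subset of $L^1$, and use the triangle inequality. For (R2), apply the strong density theorem to each section of each $G_k$, and use Lemma A2 and Fubini's theorem.

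In the situation of Remark 1, every interior point is regular, by uniform continuity and the last claim of Lemma A2.

**LEMMA A5.** *Suppose that every window has a regular center with $\varphi_T(c)>0$. Then, along every sequence $m_n\in M\mathcal B$, we have $\hat S_e\to S_e$ in probability,*
$$\sum_i\{w_i^0-\phi_n(X_i)/n\}^2=o_p\{(nh^p)^{-1}\},\qquad\text{and}\qquad h^pE\{\phi_n^2(X)\sigma^2(X)\}\to V.$$

**Proof.** Fix a window. Let $\bar\varphi_n(z)$ and $\bar\chi_n(z)$ be the averages of $\varphi(\cdot,z)$ and $(\sigma^2\varphi)(\cdot,z)$ over $c+[-h,h]^p$. Averaging over the cubes of the pilot partition is a contraction on $L^1$ and converges strongly to the identity. By (R1), the cube averages of $\bar\varphi_n$ and $\bar\chi_n$ therefore converge in $L^1$ to $\varphi(c,\cdot)$ and $(\sigma^2\varphi)(c,\cdot)$. Every subsequence has a further subsequence along which both converge almost everywhere.

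Take a point $z$ of convergence with $\varphi(c,z)>0$. The number of observations entering $\hat\sigma_e^2(z)$ is binomial, and its mean tends to infinity by (A3). Given their number, these observations are i.i.d. The oscillation of $m_n$ on their cell tends to zero. Their errors $\sigma(X)\varepsilon$ have mean zero and uniformly integrable squares. The second moment of the errors is the ratio of the two cube averages, which tends to $\sigma^2(c,z)$. The weak law of large numbers gives $\hat\omega_e(z)\to\omega_e(z)$ in probability.

Both functions are bounded by $1/\tau$. By dominated convergence and (R1), along the full sequence,

$$E\int(\hat\omega_e-\omega_e)^2\bar\varphi_n\,dz\to0.\tag{A.4}$$

Given the pilot, $\hat S_e$ has mean $\int\hat\omega_e\bar\varphi_n$ and variance $O\{(nh^p)^{-1}\}$. Hence $\hat S_e\to S_e>0$ in probability. The window contains $O_p(nh^p)$ observations, and by (A.4) the sum of $(\hat\omega_e-\omega_e)^2(X_{i\underline T})$ over them is $o_p(nh^p)$. This proves the claim about $w^0$.

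In $h^pE(\phi_n^2\sigma^2)$, the square of the term for window $e$ contributes $\|K_e\|_2^2v_T(c)+o(1)$, by (R1). Two windows with the same $T$ are disjoint for small $h$. For windows $(T,c)$ and $(T',c')$ with $T\ne T'$, choose $j\in T'\setminus T$. The probability of falling in both is at most

$$(2h)^p\int\bar\varphi_n(z)1\{|z_j-c'_j|\le h\}dz=o(h^p),\tag{A.5}$$

because $\bar\varphi_n$ converges in $L^1$. Thus the cross terms vanish. ∎

Put $r=h^{1/(d+1)}$, and let $q_e=\omega_e\varphi(c,\cdot)/S_e$, which is a probability density. A *scheme* consists of a vector $U$ uniform on $[-1,1]^\ell$, a bounded function $\kappa$, functions $\Phi_g$, and random points $\xi_j\in\mathbb R^d$ with coefficients $\beta_j$. The points are divided into *main* points and *side* points. Their number is finite, and only their laws depend on $n$. We require five properties.

**(S1)** $\theta_h(g)=E\{\kappa(U)\Phi_g(hU)\}$, and the functions $\Phi_g$, $g\in\mathcal B$, are bounded in $C^s([-1,1]^\ell)$.

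**(S2)** Each main point has the form $(c+hU',\zeta)$ for some window $e$. Here $U'$ consists of $p$ coordinates of $U$, and $\zeta$ is independent of $U$ with density $q_e$. The measure $B\mapsto E\{\kappa(U)\sum_{\rm main}\beta_j1_B(\xi_j)\}$ has density
$$\psi_n^*(x)=h^{-p}\sum_eK_e\{(x_T-c)/h\}\,q_e(x_{\underline T}).$$

**(S3)** Each point is of one of three kinds.

- (i) Its $T$-coordinates are uniform on a box with half-sides $h$ or $r$, centered at a fixed regular point $c$. The other coordinates are independent of these and have a fixed density that vanishes almost everywhere on $\{\varphi(c,\cdot)=0\}$.
- (ii) It is uniform on a box with half-sides $h$ or $r$, centered at a fixed point that is a strong density point of $G_k$ for large $k$.
- (iii) It always lies in a fixed finite union of boxes on which $\varphi$ is bounded away from zero.

Let $\mathcal E_k$ be the event that all points lie in $G_k$ and that every main point satisfies $q_e(\zeta)\le k$ and $\varphi(c+hU',\zeta)\ge\varphi(c,\zeta)/2$.

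**(S4)** For each side point, the measure $B\mapsto\Pr(\xi_j\in B,\ \mathcal E_k)$ has density at most $C_k\,rh^{-p}$.

**(S5)** For large $k$ and $n$, $E\{\sum_j\beta_jg(\xi_j)\mid U,1_{\mathcal E_k}\}=\Phi_g(hU)$ for all $g\in\mathcal B$.

**LEMMA A6.** *Assume (A1)–(A3). If every window has a regular center with $\varphi_T(c)>0$, and a scheme exists, then $\hat\theta$ has the oracle property.*

**Proof.** *Step 1: the good event.* Put $\epsilon_{n,k}=\Pr(\mathcal E_k^c)$. We claim that

$$\lim_{k\to\infty}\limsup_{n\to\infty}\epsilon_{n,k}=0.\tag{A.6}$$

For a point of kind (i), condition on its coordinates $z$ outside $T$. Then $\limsup_n\Pr(\xi_j\notin G_k)$ is at most the probability that $c$ is not a strong density point of the section of $G_k$ at $z$. This tends to zero with $k$, by (R2). Kind (ii) is immediate, and kind (iii) is covered by Lemma A2.

For a main point, $\Pr\{q_e(\zeta)>k\}\to0$ as $k\to\infty$. Since $q_e\le C\varphi(c,\cdot)$, condition (R1) gives
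$$\Pr\{\varphi(c+hU',\zeta)<\varphi(c,\zeta)/2\}\le C\int_{[-1,1]^p}\int|\varphi(c+hu,z)-\varphi(c,z)|\,dz\,du\to0.$$
This proves (A.6).

*Step 2: the weight function.* Fix a large $k$, let $n$ be large, and write $\epsilon=\epsilon_{n,k}$. Apply Lemma A1 with degree less than $s$ and $\Lambda(P)=E\{\kappa(U)P(U)1_{\mathcal E_k^c}\}$. The resulting polynomial has $\|\pi\|\le C\epsilon$. Put $W=\{\kappa(U)+\pi(U)\}1_{\mathcal E_k}$. Then
$$|W|\le C,\qquad E|W-\kappa(U)|\le C\epsilon,\qquad E[\{W-\kappa(U)\}P(U)]=0\quad(\deg P<s).$$

Let $\psi_n$ be the density of $B\mapsto E\{W\sum_j\beta_j1_B(\xi_j)\}$. It can be taken to vanish outside $G_k$. By (S1) and (S5),
$$\int\psi_ng-\theta_h(g)=E[\{W-\kappa(U)\}\Phi_g(hU)].$$
Subtracting the Taylor polynomial of $\Phi_g$ at zero yields

$$\sup_{g\in\mathcal B}\Big|\int\psi_ng-\theta_h(g)\Big|\le C\epsilon h^s.\tag{A.7}$$

*Step 3: comparison with the oracle.* Write $\psi_n=\psi'+\psi''$ for the contributions of the main and side points. Both have $L^1$ norm at most $C$. By (S2), (S4), and the definition of $\mathcal E_k$,
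$$|\psi'|\le C_kh^{-p},\qquad|\psi'|\le Ch^{-p}\varphi,\qquad|\psi''|\le C_k\,rh^{-p}.$$
In particular, $\psi_n$ satisfies the conditions of Lemma A4.

By (S2), $\|\psi'-\psi_n^*\|_1\le CE|W-\kappa(U)|\le C\epsilon$. By (R1), $\|\psi_n^*-\phi_n\varphi\|_1\to0$. Since $|\phi_n|\le Ch^{-p}$ and $\varphi\ge1/k$ on $G_k$,

$$h^pE\Big\{\frac{\psi_n(X)}{\varphi(X)}-\phi_n(X)\Big\}^2\le C\|\psi'-\phi_n\varphi\|_1+2kh^p\|\psi''\|_1\|\psi''\|_\infty\le C\epsilon+o(1).\tag{A.8}$$

*Step 4: conclusion.* Let $w$ be the weights of Lemma A4. That lemma, Lemma A5, (A.1), (A.7), and (A.8) give, for fixed $k$,
$$nh^pJ(\hat w)\le nh^pJ(w)\le R_{n,k}+o_p(1),$$
where $R_{n,k}\ge0$ and $ER_{n,k}\le C\epsilon_{n,k}+o(1)$. Neither $C$ nor the left side depends on $k$. Markov's inequality and (A.6) therefore show that $nh^pJ(\hat w)\to0$ in probability.

Now write
$$\hat\theta-\theta_h(m)-\frac1n\sum_i\phi_n(X_i)\sigma(X_i)\varepsilon_i=\Big\{\sum_i\hat w_im(X_i)-\theta_h(m)\Big\}+\sum_i\Big\{\hat w_i-\frac{\phi_n(X_i)}n\Big\}\sigma(X_i)\varepsilon_i.$$
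The first term is at most $MJ(\hat w)^{1/2}$ in absolute value. The weights depend only on the design and the pilot. Given these, the second term has mean zero, and its variance is $o_p\{(nh^p)^{-1}\}$ by Lemma A5 and the boundedness of $\sigma$. This proves the expansion in (12).

In that expansion the coefficients of the $\varepsilon_i$ are bounded by $C(nh^p)^{-1/2}\to0$ and are independent of the errors. Lindeberg's condition follows, and the variance tends to $V$ by Lemma A5. ∎

It remains to construct the four schemes. Three of them use the following operation. Suppose that a sum contains a term $g(c+hU',z)$, where $c$ is the center of a window $e$. To *relocate* this term, draw $y$ uniformly from $c+[-r,r]^p$ and $\zeta$ from $q_e$, independently of each other and of everything else, and substitute (6).

Relocation leaves the value of the sum unchanged. It replaces the term by a main point $(c+hU',\zeta)$ with the same coefficient, and by side points that have at most $p-1$ coordinates at scale $h$. In each construction below, all side points have density at most $C_kh^{-(p-1)}r^{-d}=C_k\,rh^{-p}$ on $\mathcal E_k$. For points involving $\zeta$ this uses $q_e(\zeta)\le k$. This is (S4).

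**Proof of Theorem 1.** Let $a$ be a regular interior point of $I$. By (A4), $\varphi_{T_0}(a)>0$. Take
$$\ell=p,\qquad\kappa=2^pK,\qquad\Phi_g(u)=\int\Delta g(a+u,y)Q(dy).$$
Then (S1) holds.

By (A4) and compactness, there are finitely many boxes $I_b\times Z_b$ on which $\varphi$ is bounded away from zero, such that every sufficiently small subset of $I$ lies in some $I_b$. Put $x=a+hU$, draw $y\sim Q$ independently, and set $x_j^i=y_j+(i/N)(x_j-y_j)$. For a fixed large $N$ and small $h$, each cell of this grid lies in some $I_b$. The cell with index $(N,\dots,N)$ stays in a small fixed neighborhood of $a$, so for it we choose a nonrandom $b$. For each other cell choose the first admissible $b$.

Expand $\Delta g(x,y)$ by (7) and (5), drawing the $z$ of each cell uniformly from its $Z_b$. Relocate the single term at the node $x$. This gives one main point, with coefficient one, and (S2) follows.

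The points created by relocation are of kind (i). The remaining points are of kind (iii). Each of the latter has a coordinate $x_j^i$ with $i<N$, and every such coordinate has a bounded density given $U$. Their densities are therefore at most $Ch^{-(p-1)}$. This proves (S3) and (S4).

For large $k$ the points of kind (iii) always lie in $G_k$. The event $\mathcal E_k$ is then determined by $U$, the $z$ of the cell $(N,\dots,N)$, and the variables drawn in the relocation. These are jointly independent of the $y$ drawn from $Q$. Since the whole sum equals $\Delta g(x,y)$, (S5) holds, and Lemma A6 applies.

For the last statement, let $F_j$ and $\hat F_j$ be the true and empirical distribution functions of $X_j$. If $s\ge1$, then $\Delta g(x,y)$ is Lipschitz in $y\in I$, uniformly in $g\in\mathcal B$ and $x\in I$. Replacing the marginals one at a time changes $\theta_h(g)$ by at most
$$C\sum_j\int|\hat F_j-F_j|=O_p(n^{-1/2}).$$
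Thus $J^{1/2}$ changes by $O_p(n^{-1/2})$, uniformly in $w$. The new minimizer still has $J=o_p\{(nh^p)^{-1}\}$, and it depends only on the design and the pilot. The rest of Step 4 applies to it unchanged. ∎

**Proof of Theorem 2.** Let $\mathcal R$ be the set of regular points $c$ such that $\varphi(c,z)>0$ for almost every $z$ with $(c,z)\in\Omega$. By Fubini's theorem $\mathcal R$ has full measure. Each node of a grid as in (7) is a coordinate projection of the vector of all grid coordinates. Hence, again by Fubini's theorem, almost every $(a,a')$ has the following property: for every $N$, almost every grid from $a'$ to $a$ has all its nodes in $\mathcal R$.

Fix such a pair whose box lies in $\Omega_0$. By compactness we can choose such a grid so fine that each cell $\Pi$ satisfies $\Pi\times Z_\Pi\subset\Omega$ for some box $Z_\Pi$. In particular, $\varphi_{T_0}(c_A)>0$ for all $A$. Take
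$$\ell=2p,\qquad U=(U^1,U^2),\qquad\kappa(u,u')=4^pK(u)K(u'),\qquad\Phi_g(u,u')=\Delta g(a+u,a'+u').$$

Move the end coordinates of the grid to $a+hU^1$ and $a'+hU^2$. Add to each interior grid coordinate an independent uniform variable on $[-r,r]$. Expand $\Phi_g(hU)$ by (7) and (5), with independent $z$ uniform on $Z_\Pi$ for each cell.

Each outer vertex occurs once, with sign $(-1)^{p-|A|}$. Relocate these $2^p$ terms. Since $\int K=1$, (S2) holds. All points are of kind (i), and each side point has at least one $T_0$-coordinate at scale $r$. This gives (S3) and (S4). Property (S1) is clear, and the identity in (S5) holds without taking expectations. Apply Lemma A6. ∎

**Proof of Corollary 1.** The set $\Omega_0$ is open and convex, so its boundary is null. If all vertices $c_A$ lie in $\Omega_0$, so does their box, and Theorem 2 applies. Otherwise, outside a null set, some vertex lies outside the closure of $\Omega_0$. Adding a narrow smooth bump to $f$ at that vertex changes the contrast and leaves the law of $(X,Y)$ unchanged. ∎

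**Proof of Theorem 3.** For almost every $x$ with $\varphi(x)>0$, each $x_T$ is regular with $\varphi_T(x_T)>0$, and $x$ is a strong density point of $G_k$ for large $k$. Fix such a point, and take
$$\ell=d,\qquad\kappa=2^dK,\qquad\Phi_g(u)=g(x+u).$$

Draw $y$ uniformly from $x+[-r,r]^d$, independently of $U$, and expand $g(x+hU)$ by (8). Relocate each term with $|A|=p$. These terms have coefficient one, so (S2) holds. The points involving some $\zeta$ are of kind (i), and all others are of kind (ii). Every side point has at most $p-1$ coordinates at scale $h$, which gives (S4). Properties (S1) and (S5) hold by construction. Apply Lemma A6. ∎

**Proof of Theorem 4.** Let $a$ be regular with $\varphi_{T_0}(a)>0$. Take
$$\ell=2p,\qquad U=(U^1,U^2),\qquad\kappa(u,u')=2^pK^\star(u),\qquad\Phi_g(u,u')=\Delta g(a+u,a+u').$$

Expand $\Phi_g(hU)$ by (5), with $z=\zeta$ drawn independently from $q_e$. Declare all $2^p$ points to be main points. They are of kind (i).

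A point with $A\ne T_0$ does not involve some coordinate of $U^1$. Since $\int K^\star=0$, it contributes nothing to the expectations in (S1) and (S2). The point with $A=T_0$ gives exactly the required expressions. Property (S4) is void, and (S5) is an identity. Apply Lemma A6. ∎

**Proof of Proposition 1.** For each window take a smooth function $\tilde K_e$ supported in $[-1,1]^p$ and close to $K_e$ in $L^2$. Put
$$m_n(x)=\lambda(nh^p)^{-1/2}\sum_eS_e^{-1}\tilde K_e\{(x_T-c)/h\}.$$
Since $(nh^p)^{-1/2}$ is a constant multiple of $h^s$, we have $m_n\in\mathcal B$ for small $\lambda>0$ and large $n$. In all four cases,
$$\sqrt{nh^p}\,\theta_h(m_n)\to\mu:=\lambda\sum_eS_e^{-1}\int K_e\tilde K_e>0.$$
In Case 1 we use here that the terms of (9) involving integration against some $Q_j$ are smaller by a factor $O(h)$.

Given the design, the log likelihood ratio of $m_n$ against $m=0$ is that of a Gaussian shift with squared length $\sum_im_n^2(X_i)/\sigma^2(X_i)$. Including the pilot observations in this sum does not change its limit. The sum has variance $O\{(nh^p)^{-1}\}$, and by (R1) and (A.5) it converges in probability to
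$$\rho^2=\lambda^2\sum_e\|\tilde K_e\|_2^2/S_e.$$

The two hypotheses thus cannot be separated perfectly, so $\tilde V>0$. The test that rejects when $\tilde\theta>0$ has limiting level $1/2$, and its limiting power is $\Pr\{N(0,1)\le\mu/\tilde V^{1/2}\}$. By the Neyman–Pearson lemma this power is at most $\Pr\{N(0,1)\le\rho\}$. Hence $\tilde V\ge\mu^2/\rho^2$. Letting $\tilde K_e\to K_e$ in $L^2$ gives $\tilde V\ge\sum_e\|K_e\|_2^2/S_e=V$. ∎
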